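# The Concentration of Community Detecting Functions on Random Networks with Degree Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We take a random network on $N$ nodes whose links are independent with arbitrary probabilities, and condition it on its degrees. When the degrees are prescribed exactly, every function that changes by at most one per link has standard deviation $O(N)$ and exponential tails on that scale, with absolute constants. When the degrees are only bounded by $K$, the standard deviation is $O(N\log^{9/2}N)$, uniformly in $K$. In particular, under prescribed degrees with average $\bar d$, the modularity fluctuates by $O(1/\bar d)$. Examples of $K$-regular ensembles with $4\le K\le N/4$ show that the orders $N$ and $1/\bar d$ are sharp. They also show that a fixed degree bound does not by itself force concentration as $N\to\infty$.

## 1 Introduction

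Communities are usually found by optimizing a function over the partitions of a network. To judge the optimal value $H(G)$, one compares it with a random ensemble, so one needs to know how much it fluctuates there.

Zhang and Lim [1] studied this problem with martingales. In their normalization one link changes $H$ by $O(1/N)$, and for independent links they bound the fluctuation by $O(1)$. They then consider *$K$-bound networks*, obtained by discarding every sample with a degree above $K$, and state a bound $O(KN^{-1/2})$. They note that discarding samples makes the links dependent, but set this aside because large degrees are rare.

We ask what remains true when the constraint is active. **If nothing is assumed about the link probabilities, how much can $H$ fluctuate after conditioning on the degrees?**

The question arises whenever links compete for limited capacity, as do signals for the pins of a circuit. It also arises when an inhomogeneous null model is conditioned on the observed degrees. In both cases the conditioning event may be extremely unlikely, and one link may determine the state of distant links.

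We find that the bound $O(KN^{-1/2})$ fails in this generality, while the bound $O(1)$ survives. It survives exactly for prescribed degrees (Theorem 1), and up to a power of $\log N$ for $K$-bound networks (Theorem 2). The later sections apply these theorems to modularity, q-Potts functions and graph bipartitioning, and prove that Theorem 1 is sharp.

## 2 Background

Call $f$ *Lipschitz* if $|f(G)-f(G')|\le|G\triangle G'|$. For independent links, the method of bounded differences [2] gives fluctuations $O(N)$. Sharper bounds are known in homogeneous models, such as random regular graphs [4] and Erdős–Rényi graphs, whose modularity is treated in [3].

For inhomogeneous models with prescribed degrees, the closest work is by Barvinok [5] and Barvinok and Hartigan [6]. They compare the ensemble with a maximum entropy product measure. In the dense case this places link counts within order $N^{3/2}\log N$ of an explicit value, with a very small failure probability. The comparison loses a factor of at least $\sqrt N$ in the typical fluctuation.

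For $K$-bound networks, Chen and Gu [7] and Chen, Chen and Zhang [8] prove spectral independence. Their constants grow with $K$ and with the odds $p/(1-p)$ of a link. We know of no earlier bound below order $N^{3/2}$ that is uniform in both the degrees and the link probabilities.

Several ideas are borrowed:

- Splitting two samples into alternating trails by random pairings is standard in approximate counting [9, 10].
- Our main estimate resembles Ball's Markov type inequality [12], applied while nodes are eliminated in random order as in [13].
- Parts (a) and (b) of Lemma 3 are due to [7] and [8].
- The passage to a degree cap uses conservation of variance in the sense of [14].

## 3 General Model

Let $V$ be a set of $N\ge2$ nodes. Given $p_{ij}\in[0,1]$ and weights $w_v:\mathbb Z\to[0,\infty)$, consider the law on simple graphs

$$\mathbb P(G)\ \propto\ \prod_{ij\in G}p_{ij}\prod_{ij\notin G}(1-p_{ij})\prod_{v\in V}w_v(d_v(G)).\tag{1}$$

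We assume that the normalizing constant is positive, and we do not condition on connectivity. The ensemble is *binomial* if $w_v(d)=\binom{n_v}{r_v-d}$ for integers $n_v\ge0$ and $r_v$. Taking every $n_v=0$ gives *prescribed degrees*. Throughout, $c$ and $C$ are positive absolute constants.

**Theorem 1** *In every binomial ensemble, and in particular under prescribed degrees, every Lipschitz $f$ satisfies*

$$\operatorname{Var}f\le CN^2,\qquad \mathbb P(|f-\mathbb Ef|>tN)\le Ce^{-ct}\quad(t>0).$$

*If $f$ is also linear in the adjacency matrix, the last bound improves to $2e^{-ct^2}$.*

The proof needs an auxiliary model and two lemmas.

Let $\Gamma$ be a loopless multigraph with even degrees and a root $o$, such that $\Gamma-o$ is bipartite and has at most $n$ nodes. A *pairing* $\pi$ groups the half-edges at each $v\ne o$ into pairs, called *transitions*. Following the transitions splits the edges into *circuits*, which avoid $o$, and *excursions*, which begin and end at $o$. A red-blue edge coloring $\sigma$ is *alternating* if every transition contains both colors. The *circuit ensemble* gives each alternating pair $(\sigma,\pi)$ a probability proportional to $2^{-\mathrm{cyc}(\pi)}$, where $\mathrm{cyc}$ counts circuits.

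Write $\sigma^S$ for $\sigma$ with the colors exchanged on the edge set $S$. Designate some edges as *real*. Let $g$ and $L\ge0$ depend only on the colors of real edges, and suppose that for every coloring $\sigma$,

$$|g(\sigma^S)-g(\sigma)|\le|S|\,L(\sigma),\qquad L(\sigma^S)\le2L(\sigma)\qquad\text{whenever }|S|\le n.\tag{2}$$

**Lemma 1** *Let $R$ be the number of nodes, and $m_o$ the number of real edges, on the excursions. Summing over excursions $X$,*

$$\mathbb E\sum_X\big(g(\sigma^X)-g(\sigma)\big)^2\le C\,\mathbb E\big[L(\sigma)^2(m_o+n^{1/2}R^{3/2})\big].$$

To reach all the edges, suppose that $\Gamma-o$ has exactly $n$ nodes and proceed in stages. Stage $0$ removes the excursions from $o$. Stage $j\ge1$ picks an independent uniform node $z_j\neq o$ and removes all remaining circuits through it. It cuts them at $z_j$ into excursions and forgets the transitions there. Let $R_j$ count the nodes on the excursions removed at stage $j$.

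**Lemma 2** *(a) Given $z_j$ and the earlier stages, stage $j$ acts on a circuit ensemble with root $z_j$. Given all roots and all uncolored excursions, each excursion takes one of its two alternating colorings independently and uniformly.*

*(b) $\mathbb E[\sum_jR_j^{3/2}\mid\sigma]\le Cn^{3/2}$.*

**Proof of Lemma 1.** Give each excursion an independent uniform direction.

*Step 1: reversing closed pieces.* Let $I$ be a stretch of an excursion that visits $o$ at most once, read from one of its ends. Go to the last visit in $I$ to its first node, take one more edge, and repeat. This splits $I$ into a simple path and some closed pieces. Let $S(I)$ be the union of the closed pieces. They avoid $o$, so they have even length.

Reverse the order of the edges in each closed piece and exchange their colors. The result is an alternating excursion with the same edges, the same simple path and the same $S(I)$. This operation is therefore a probability-preserving involution, and it sends $\sigma$ to $\sigma^{S(I)}$.

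The colorings $\sigma^I$ and $\sigma^{S(I)}$ differ on at most $n$ edges, so

$$L(\sigma^I)\le 2L(\sigma^{S(I)}).\tag{3}$$

We use (3) when $I$ is the initial stretch preceding a given edge, or preceding a uniform transition at a given node. The involution preserves $R$ and $m_o$. In these expectations we may thus replace $L(\sigma^I)^2$ by $4L(\sigma)^2$.

*Step 2: energy.* For an excursion $(e_1,\dots,e_r)$, put $\sigma_i=\sigma^{\{e_1,\dots,e_i\}}$. A set of transitions, called *cuts*, divides the excursions into segments. The *energy* of the segment $(e_{i+1},\dots,e_j)$ is $(g(\sigma_j)-g(\sigma_i))^2$.

Let $W$ contain each non-root node independently with probability $\delta$. Let $B(\delta)$ be the expected total energy when the cuts are all the transitions at $W$. We must bound $B(0)$. By Step 1,

$$B(1)\le4\,\mathbb E[L(\sigma)^2m_o].\tag{4}$$

Fix $v\ne o$. Start with cuts at $W\cup\{v\}$, and delete those at $v$ in uniformly random order. When $k$ cuts remain at $v$, let $b_k$ be the expected energy of the segments with an end at one of them. Let $\Delta_k$ be the expected change in total energy at the next deletion. Write $b(v)$ for the initial value of $b_k$. Then

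$$-B'(\delta)=\sum_v\sum_k\Delta_k,\qquad \delta\sum_vb(v)\le2B(\delta),\qquad b_{k-1}\le b_k+\Delta_k.\tag{5}$$

The last inequality holds because segments with no end at $v$ are never destroyed.

Let $\tau$ be the next cut deleted. Write $\langle\cdot\rangle$ for expectation restricted to the event that $\tau$ lies on an excursion, and $\|\cdot\|$ for the associated $L^2$ norm. Let $\eta$ be the coloring $\sigma_i$ at $\tau$. Let $p,q$ be the backward and forward half-edges of $\tau$, and let $P,Q$ be the segments leaving through them. Put

$$D_p=g(\eta^P)-g(\eta),\qquad D_q=g(\eta^Q)-g(\eta).$$

In $\eta$, the transition $\tau$ has one color and every other transition has both. Conversely, such a $\tau$ must lie on an excursion, because circuits have even length. We can then recover $\sigma$ from $(\eta,\pi,p,q)$. So these data have weight proportional to $2^{-\mathrm{cyc}(\pi)}$, symmetrically in $p$ and $q$.

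Deleting $\tau$ replaces $D_p^2+D_q^2$ by $(D_q-D_p)^2$. Hence

$$\Delta_k=-2\langle D_pD_q\rangle,\qquad \|D_p\|^2=\|D_q\|^2\le b_k/k.\tag{6}$$

*Step 3: a bound from re-pairing at $v$.* Condition on $\eta$, on $W$, on the $2k$ half-edges in the remaining cuts at $v$, and on all other transitions. Of these half-edges, $k+1$ have the color of $\tau$, say red, and $k-1$ are blue. The number $D_p$ is now determined for every red half-edge $p$.

Follow each of the $2k$ half-edges until it reaches $o$ or returns through another of them. A returning walk has even length, so its ends have different colors. Thus, for some $\alpha\ge1$, exactly $\alpha+1$ red and $\alpha-1$ blue half-edges lead to $o$.

It remains to choose the red pair $(p,q)$ and to match the other red half-edges to the blue ones. Suppose that $j\in\{0,1,2\}$ of $p,q$ are returning. First omit the other returning walks, which leaves $(\alpha-1+j)!$ matchings. Then insert those walks one at a time. Each is either spliced into an existing matched pair or closed into a new circuit, at weight $1/2$. The total weight of $(p,q)$ is therefore

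$$u_j=(\alpha-1+j)!\prod_{i=\alpha-1+j}^{k-2}(i+\tfrac12),\qquad \frac{u_1}{u_0}=\frac{\alpha}{\alpha-\frac12},\quad\frac{u_2}{u_1}=\frac{\alpha+1}{\alpha+\frac12}.$$

If a value of $j$ cannot occur, define $u_j$ by these ratios. We have

$$u_0\le u_1\le u_2\le\tfrac83u_0,\qquad 0\le \frac{u_1^2}{u_2}-u_0\le\frac{u_0}{\alpha+1}.$$

Let $S_0$ be the sum of $D_p$ over the red half-edges leading to $o$, and $S_1$ the sum over the returning ones. Completing the square and applying Cauchy–Schwarz to $S_0$ gives

$$\sum_{p\ne q}u_{j(p,q)}D_pD_q\ \ge\ u_0S_0^2+2u_1S_0S_1+u_2S_1^2-u_2\sum_pD_p^2\ \ge\ -4u_0\sum_pD_p^2.$$

Also $\sum_{p\ne q}u_{j(p,q)}D_p^2\ge ku_0\sum_pD_p^2$. Averaging yields

$$\Delta_k\le\frac8k\|D_p\|^2\le\frac{8b_k}{k^2}.\tag{7}$$

With (5), this gives $b_k\le Cb(v)$ for every $k$.

*Step 4: a bound from the length of simple paths.* Read $P$ and $Q$ from $\tau$. Write $D_p=Z_p+A_p$, where $Z_p=g(\eta^{S(P)})-g(\eta)$, and do the same for $q$.

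Apply Step 1 to $P$ and to $Q$, keeping the cuts at the same positions along the excursion. This gives two commuting involutions that preserve $\langle\cdot\rangle$. They act on functions as commuting self-adjoint involutions $U_P,U_Q$, so

$$\langle Z_pZ_q\rangle=\big\langle(1-U_P)g(\eta)\cdot(1-U_Q)g(\eta)\big\rangle\ge0.$$

Now $D_pD_q=Z_pZ_q+A_pD_q+D_pA_q-A_pA_q$. It follows that

$$\Delta_k\le6\|A_p\|\,\|D_p\|\tag{8}$$

when $\|A_p\|\le\|D_p\|$. In the other case (8) follows directly from (6).

Let $\rho$ be the length of the simple path of $P$. By (2), $|A_p|\le\rho L(\eta^{S(P)})$, and invariance under $U_P$ gives $\|A_p\|^2\le\langle\rho^2L(\eta)^2\rangle$.

The segment $P$ ends no later than its first node in $W\setminus\{v\}$. Given everything except $W$, the length $\rho$ is thus at most $R$ and is dominated by a geometric variable of mean $1/\delta$. Hence

$$\mathbb E_W\rho^2\le CR^{1/2}\min(n,1/\delta)^{3/2}.$$

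Using (3) and its involution, we obtain

$$\|A_p\|^2\le a(v):=C\min(n,1/\delta)^{3/2}\,\mathbb E\big[\mathbf 1_{\{v\text{ is on an excursion}\}}R^{1/2}L(\sigma)^2\big].$$

*Step 5: integration.* Take the geometric mean of the first bound in (7) and the bound (8). By (6),

$$\Delta_k\le Ck^{-5/4}\,b(v)^{3/4}a(v)^{1/4},$$

which is summable in $k$. Put $Y=\mathbb E[R^{3/2}L(\sigma)^2]$. Hölder's inequality and (5) give

$$-B'(\delta)\le C\,B(\delta)^{3/4}\,\delta^{-3/4}\min(n,1/\delta)^{3/8}\,Y^{1/4}.$$

The integral of $\delta^{-3/4}\min(n,1/\delta)^{3/8}$ over $[0,1]$ is at most $12n^{1/8}$. Therefore $B(0)^{1/4}\le B(1)^{1/4}+Cn^{1/8}Y^{1/4}$, and (4) completes the proof. $\square$

**Proof of Lemma 2.** (a) Given what has been removed, the remaining pair has weight $2^{-\mathrm{cyc}}$. Each of the $k$ excursions from $z_j$ has even length, and hence one red and one blue end. A pairing at $z_j$ is thus a permutation of these excursions, whose cycles are the circuits through $z_j$. Summing over permutations contributes $\prod_{i=0}^{k-1}(i+\frac12)$, whatever the colors. Both assertions follow.

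(b) We have $R_0\le n+1$. At a later stage, let $R(x)$ count the nodes on remaining circuits through $x$. Condition on $\sigma$, on the earlier stages, and on the transitions away from $x$. This fixes the excursions from $x$, and hence $R(x)$.

Their permutation has weight $1/2$ per cycle. It can be built by inserting the excursions in any order. When $i$ are already present, the next one opens a new cycle with probability $1/(2i+1)$.

Let $y,z$ be among the $R(x)$ nodes, and let $E_y,E_z$ be the sets of excursions visiting them. Insert $E_z$ first and $E_y\setminus E_z$ next. The probability that the second group opens no cycle is at least

$$\prod_{i=|E_z|}^{|E_y\cup E_z|-1}\frac{i}{i+1}=\frac{|E_z|}{|E_y\cup E_z|}.$$

On that event every circuit through $x$ and $y$ also passes through $z$. Choosing $z$ as the next root then removes $y$ from the count $R(x)$.

The bounds for $(y,z)$ and $(z,y)$ sum to at least one. So a uniform root lowers $R(x)$ by at least $R(x)^2/(2n)$ in expectation, and lowers $R(x)^{1/2}$ by at least $R(x)^{3/2}/(4n)$. Consequently stage $j$ lowers $\sum_xR(x)^{1/2}$ by at least $\frac14\mathbb E[R_j^{3/2}\mid\sigma]$ on average. This sum starts at no more than $n^{3/2}$, which proves (b). $\square$

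**Proof of Theorem 1.** Put $n=2N$. Let $\Phi$ and $L\ge0$ be functions of the network such that

$$|\Phi(G)-\Phi(G')|\le L(G)|G\triangle G'|,\qquad L(G')\le2L(G)\qquad\text{whenever }|G\triangle G'|\le n.$$

We claim that

$$\operatorname{Var}\Phi\le CN^2\,\mathbb EL^2.\tag{9}$$

Join each $v$ to a new unconstrained node $o$ by $n_v$ parallel edges of probability $1/2$, and condition $v$ to have total degree $r_v$. The original links, which we call real, then have law (1).

Take two independent samples $G,G'$ of this enlarged model, and condition on their intersection and symmetric difference. Color $G\setminus G'$ red and $G'\setminus G$ blue. The product of the two sample weights does not depend on this coloring $\sigma$. So $\sigma$ is uniform among the colorings with equally many red and blue edges at every $v\in V$.

At each $v\in V$, match red to blue half-edges uniformly. The number of choices does not depend on $\sigma$. Along each resulting trail, label the visits to $V$ alternately $0$ and $1$, choosing between the two labelings with a fair coin. This is possible because the circuits have even length. Split every $v$ into two nodes according to these labels.

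We obtain a multigraph $\Gamma$ with $\Gamma-o$ bipartite on $n$ nodes. Each trail contributed a factor $1/2$, and the number of excursions is fixed. Given $\Gamma$, the pair $(\sigma,\pi)$ is therefore a circuit ensemble.

Write $\Phi(G)=g(\sigma)$, so that $\Phi(G')=g(\bar\sigma)$, where $\bar\sigma$ has all colors exchanged. Run the stages of Lemma 2. Given the roots and uncolored excursions, $\sigma$ and $\bar\sigma$ have the same law, which is a product law over the excursions. The Efron–Stein inequality gives

$$\operatorname{Var}\Phi=\tfrac12\mathbb E\big(g(\sigma)-g(\bar\sigma)\big)^2\le\tfrac12\,\mathbb E\sum_X\big(g(\sigma^X)-g(\sigma)\big)^2,$$

where the sum covers all stages. Apply Lemma 1 at each stage. There are at most $N^2$ real edges in total, so Lemma 2(b) proves (9).

Taking $\Phi=f$ and $L=1$ gives the variance bound.

For the tails we use the iteration of Aida and Stroock [15]. When $|\theta|\le1/(4N)$, (9) applies to $\Phi=e^{\theta f}$ with $L=2|\theta|\Phi$. Thus $\psi(\theta)=\log\mathbb Ee^{\theta(f-\mathbb Ef)}$ satisfies

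$$\psi(2\theta)\le2\psi(\theta)+C\theta^2N^2\qquad(|\theta|\le c/N).$$

Iterating gives $\psi(\theta)\le C\theta^2N^2$ in this range, and Markov's inequality gives the exponential tail.

If $f$ is linear, tilting by $e^{\theta f}$ only changes the $p_{ij}$. Then $\psi''(\theta)\le CN^2$ for every $\theta$, which gives the Gaussian tail. $\square$

## 4 K-bound Networks

The *$K$-bound ensemble* is (1) with $w_v(d)=\mathbf 1_{\{d\le K\}}$. Theorem 1 applies to it once the degree sequence is given. We now allow for the randomness of the degrees as well.

**Theorem 2** *In every $K$-bound ensemble, every Lipschitz $f$ satisfies*

$$\operatorname{Var}f\le CN^2\log^9N.$$

The pairing method is known not to handle general degree caps directly [11]. Instead, we reveal some information about each degree, so that the conditional law is close to a binomial ensemble.

Call (1) *log-concave* if every $w_v$ is log-concave with interval support. In the next lemma parallel edges are allowed. We include proofs of (a) and (b) because we need these slightly wider hypotheses.

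**Lemma 3** *In a log-concave ensemble the following hold.*

*(a) Suppose that replacing $w_u$ by $w_u(\cdot+1)$ gives a well-defined ensemble. The old and new degree vectors can be coupled so that $d-d'=\mathbf 1_u\pm\mathbf 1_z$ for some random node $z$.*

*(b) For all functions $f_u$, $\operatorname{Var}\sum_uf_u(d_u)\le2\sum_u\operatorname{Var}f_u(d_u)$. Dually, $\sum_u\operatorname{Var}\mathbb E[f\mid d_u]\le2\operatorname{Var}f$ for every $f$.*

*(c) Let $y$ be an integer translate of $\pm d_u$, with law $\nu$, and suppose that $w_u$ is the indicator of $\{y\ge a\}$. For integers $x\ge a$ and $\ell\ge2$,*

$$\nu[a,x+\ell)\,\nu[x,\infty)\le2\Big(1+\frac{x-a}{\ell}\Big)^3\nu[x,x+\ell).$$

**Proof of Lemma 3.** (a) Induct on the number of edges. If $u$ has none, the two laws agree. Otherwise log-concavity gives $\mathbb Ed_u'\le\mathbb Ed_u$, so some edge $uv$ is at least as likely in the old law. Couple this edge monotonically and delete it, shifting the weights at its ends in any sample that contains it.

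If the samples agree on $uv$, apply induction at $u$. If they disagree, the remaining laws differ by a shift at $v$ with their roles exchanged. Induction gives $d'-(d-\mathbf 1_u-\mathbf 1_v)=\mathbf 1_v\pm\mathbf 1_z$, as required.

(b) By continuity, assume that all weights are positive and all edge probabilities lie in $(0,1)$. Apply (a) with a point mass at $u$. Conditional on two consecutive values of $d_u$, the other degrees can be coupled at $\ell^1$ distance one.

Consider the operator $(f_u)\mapsto(\mathbb E[\sum_vf_v\mid d_u])_u$ on tuples of centered functions. It at most doubles the largest Lipschitz constant, so its eigenvalues are at most $2$. It is self-adjoint, with quadratic form $\operatorname{Var}\sum_uf_u$. This proves (b).

(c) Assume $\nu[x,\infty)>0$, and put $h(s,t)=\nu[s,t)/\nu[s,\infty)$. By (a), raising the lower bound on $y$ by one changes $y$ by at most two under a coupling. Hence $h(x-D,x)\le h(x,x+2D)$ when $x-D\ge a$. For $D\le\ell/2$ it follows that

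$$h(x-D,x+\ell)\le h(x-D,x)+h(x,x+\ell)\le2h(x,x+\ell).$$

We can thus extend the interval leftwards by a factor of at least $4/3$ in length while at most doubling $h$. Repeat until it reaches $a$, and use $(4/3)^3>2$. $\square$

We may assume $K<N$. Put $y_v=K-d_v$ and $T=\lceil20\sqrt{\log N}\rceil$. Define

$$x_0=0,\qquad \ell_j=\max(2,\lfloor x_j/T\rfloor),\qquad x_{j+1}=x_j+\ell_j,\qquad J_j=[x_j,x_{j+1}).$$

The first $M\le CT\log N$ cells $J_j$ cover $[0,K]$, and $x_j/\ell_j\le2T$. Define the *windows*

$$\omega_j(y)=\binom{\ell_j^2}{y-s_j}\Big/\binom{\ell_j^2}{\lfloor\ell_j^2/2\rfloor},\qquad s_j=x_{j+1}-\lfloor\ell_j^2/2\rfloor.$$

Since $\ell_{j+1}\le1.1\ell_j+1$, we have $c\le\omega_j\le1$ on $J_j\cup J_{j+1}$. If $s_j<0$, then $\ell_j\ge3$, and so $x_j\ge T\ell_j$.

Given the network, each node independently makes a *report*. It chooses $j$ uniformly from $\{0,\dots,M-1\}$. With probability $\omega_j(y_v)$ it announces window $j$, and otherwise it announces the value $y_v$. Conditioning on any set of reports leaves a log-concave ensemble.

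**Lemma 4** *For every function $f$, $\operatorname{Var}f\le C\log^9N\cdot\mathbb E\operatorname{Var}(f\mid\text{all reports})$.*

**Proof of Lemma 4.** Fix a node $u$ and condition on any reports of other nodes. Let $\nu$ be the law of $y_u$, and put $m_j=\nu(J_j)$. By Lemma 3(c), the cells of positive mass are consecutive, and

$$\nu[0,x_{j+1})\,\nu[x_{j+1},\infty)\le CT^3\min(m_j,m_{j+1}).$$

For a function $\phi$, let $\phi_j$ be its mean on $J_j$, and set

$$V_j=\min_{a\in\mathbb R}\sum_{y\in J_j\cup J_{j+1}}\nu(y)(\phi(y)-a)^2.$$

Then $V_j\ge\frac12\min(m_j,m_{j+1})(\phi_j-\phi_{j+1})^2$. Split the variance into its parts within and between cells. Cauchy–Schwarz along the cells gives

$$\operatorname{Var}_\nu\phi\le\sum_jV_j+M\sum_j\nu[0,x_{j+1})\,\nu[x_{j+1},\infty)(\phi_j-\phi_{j+1})^2\le CT^3M\sum_jV_j.$$

The expected variance of $\phi(y_u)$ after the report of $u$ is at least $(c/M)\sum_jV_j$. So the report preserves at least a fraction $\gamma=c/(T^3M^2)$ of the variance.

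Now let $W$ contain each node independently with probability $t$, and let $\mathcal F_W$ record $W$ and its reports. Put $V(t)=\mathbb E\operatorname{Var}(f\mid\mathcal F_W)$ and

$$I_u=\mathbb E\operatorname{Var}\big(\mathbb E[f\mid\mathcal F_{W\setminus u},y_u]\ \big|\ \mathcal F_{W\setminus u}\big).$$

The report of $u$ depends on the network only through $y_u$, so $-V'(t)\le\sum_uI_u$.

Apply the dual form of Lemma 3(b) given $\mathcal F_W$. On average, node $u$ contributes $I_u$ when $u\notin W$, and at least $\gamma I_u$ when $u\in W$. Hence

$$(1-t+\gamma t)\sum_uI_u\le2V(t).$$

Integrating gives $V(0)\le\gamma^{-2/(1-\gamma)}V(1)\le C\gamma^{-2}V(1)$. Finally, $\gamma^{-2}\le C\log^9N$. $\square$

**Proof of Theorem 2.** Let $\mu$ be the law given all reports. Call $v$ *truncated* if it announced a window $j=j(v)$ with $s_j<0$. Dropping the constraint $y_v\ge0$ at all truncated nodes gives a binomial ensemble $\hat\mu$. We show that $\mu$ and $\hat\mu$ are usually close.

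Let $\mathcal B$ be the event that $y_v<x_{j(v)}/2$ for some truncated $v$. For such a value, Hoeffding's inequality gives $\omega_j(y_v)\le N^2e^{-T^2/2}$. Thus $\mathbb P(\mathcal B)\le N^{-100}$. Outside a set of reports of probability $N^{-50}$, we therefore have $\mu(\mathcal B)\le N^{-50}$. Fix reports with this property.

Drop the constraints one at a time. We claim that, just after dropping the one at $v$, the event $y_v<0$ has probability at most $N^{-50}$. By induction, the law just before this step gives $\mathcal B$ probability at most $N^{-48}$.

Let $\nu$ be the law of $y_v$ just after the step, and write $j=j(v)$. Represent $y_v-s_j$ as the number of present edges among $\ell_j^2$ extra edges at $v$, as in the proof of Theorem 1.

First join these edges to a single new node. Lemma 3(c) at that node, with $a=s_j$, $x=0$ and $\ell=\lceil x_j/2\rceil$, gives

$$\nu(y_v<x_j/2)\le2(1+N^2)^3N^{-48}\le\tfrac12.$$

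Next join them to separate new leaves. Lemma 3(b) gives $\operatorname{Var}y_v\le\ell_j^2/2$, and this remains true under every exponential tilt of $y_v$. The variance bound and the preceding display imply

$$\mathbb E_\nu y_v\ge x_j/2-\ell_j\ge(T/2-1)\ell_j.$$

The bound under tilts then gives $\nu(y_v<0)\le e^{-(T/2-1)^2}\le N^{-50}$, proving the claim.

It follows that $\mu$ is $\hat\mu$ conditioned on an event of probability at least $1/2$. By Theorem 1,

$$\operatorname{Var}_\mu f\le2\operatorname{Var}_{\hat\mu}f\le CN^2.$$

The exceptional reports contribute at most $N^4N^{-50}$ to the expected conditional variance. Lemma 4 finishes the proof. $\square$

**Remark.** Theorem 2 improves on the trivial standard deviation bound $O(NK)$ only when $K$ exceeds order $\log^{9/2}N$. Theorem 1 has no such limitation.

## 5 Modularity and Q-Potts Community Structures

Let $m$ be the number of links, and assume $\bar d=2\mathbb Em/N>0$. For any fixed nonempty family of partitions $\mathcal A$ of $V$, define the modularity

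$$Q(G)=\max_{\mathcal A}\sum_{A\in\mathcal A}\left[\frac{e(A)}m-\Big(\frac{\operatorname{vol}A}{2m}\Big)^2\right].$$

Here $e(A)$ counts the links inside $A$, and $\operatorname{vol}A$ is the sum of its degrees. Put $Q=0$ when $m=0$.

**Theorem 3** *Under prescribed degrees,*

$$\mathbb P(|Q-\mathbb EQ|>t/\bar d)\le Ce^{-ct}.$$

*In a $K$-bound ensemble, $\operatorname{Var}Q\le C\bar d^{-2}\log^9N$.*

**Proof of Theorem 3.** Increase the weight of a link between parts $A$ and $B$, possibly equal, continuously from $0$ to $1$. With $x_D=\operatorname{vol}D/(2m)$, the derivative of $\sum_D(\operatorname{vol}D)^2/(4m)$ is

$$x_A+x_B-\sum_Dx_D^2\in[-1,1].$$

So $mQ/2$ is Lipschitz. The first assertion follows from Theorem 1, since $m$ is then fixed. For the second, $|Q|\le1$ gives

$$\left|Q-\frac{\mathbb E(mQ)}{\mathbb Em}\right|\le\frac{|mQ-\mathbb E(mQ)|+|m-\mathbb Em|}{\mathbb Em}.$$

Apply Theorem 2 to $mQ/2$ and to $m$. $\square$

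For the q-Potts function of [1] with coupling $J>0$, one link changes $mH$ by at most $J/2$. Under prescribed degrees, Theorem 1 therefore gives $\mathbb P(|H-\mathbb EH|>Jt/\bar d)\le Ce^{-ct}$, for any penalty on the group sizes.

## 6 Graph Bipartitioning

Let

$$H(G)=\min_{\vec s}\Big(-\frac1N\sum_{i,j}A_{ij}s_is_j\Big),$$

where $\vec s$ ranges over a fixed nonempty subset of $\{-1,1\}^N$. Since $NH/2$ is Lipschitz, Theorems 1 and 2 give the following.

**Theorem 4** *Under prescribed degrees, $\mathbb P(|H-\mathbb EH|>t)\le Ce^{-ct}$. In a $K$-bound ensemble, $\operatorname{Var}H\le C\log^9N$.*

Our last result gives matching lower bounds for prescribed degrees. Here $H$ is taken over bisections, and $Q$ over partitions into at most two parts.

**Theorem 5** *There is an absolute constant $h>0$ with the following property. For every large $N$ divisible by $4$ and every $4\le K\le N/4$, some ensemble with all degrees prescribed to be $K$ is uniform on two networks $G_1,G_2$ satisfying*

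$$H(G_2)-H(G_1)\ge h,\qquad Q(G_1)-Q(G_2)\ge\frac h{4K}.$$

*This ensemble is a limit of $K$-bound ensembles.*

**Proof of Theorem 5.** Split $V$ into equal halves $V_1,V_2$. On each, place a cubic graph with edge expansion at least an absolute constant $h\in(0,1]$; such graphs exist by [16]. By Dirac's theorem, we can add disjoint perfect matchings within each half until the degree is $K-1$. Call the resulting graph $G_0$.

In the same way, choose one further perfect matching $M_1$ within the halves, disjoint from $G_0$. Choose a perfect matching $M_2$ between the halves so that $M_1\cup M_2$ is a Hamilton cycle.

Give the links of $G_0$ probability $1$, those of the cycle probability $p\in(0,1)$, and all others probability $0$. Conditioning on $K$-regularity gives the uniform law on $G_1=G_0\cup M_1$ and $G_2=G_0\cup M_2$. Conditioning only on maximum degree at most $K$ gives a law that tends to this one as $p\to1$.

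The network $G_1$ has a bisection with no crossing links, so $Q(G_1)=1/2$.

In $G_2$, take $A$ with $|A|=xN\le N/2$, and let $a_1\ge a_2$ be the sizes of its intersections with the halves. Its cut contains at least $ha_2+(a_1-a_2)\ge h|A|/2$ links. Hence every bisection cuts at least $hN/4$ links. For a bisection, $-\frac1N\sum_{i,j} A_{ij}s_is_j=-K+4\,\mathrm{cut}/N$, which proves the first inequality.

The modularity of $\{A,V\setminus A\}$ in $G_2$ is at most $2x(1-x)-hx/K$. Treating $x\le1/4$ and $x>1/4$ separately bounds this by $1/2-h/(4K)$. $\square$

**Remark.** For fixed $K$, these fluctuations do not vanish as $N\to\infty$. Theorem 3 of [1] therefore needs a further assumption on the link probabilities. Requiring connected networks does not help: one switching in $G_0$ joins its halves and changes each cut by at most two links.

## 7 Conclusion

For arbitrary link probabilities, prescribing the degrees leaves the worst-case fluctuation of a Lipschitz function at order $N$, as for independent links. For the bisection function and two-community modularity on $K$-regular ensembles, with $N$ and $K$ as in Theorem 5, the worst-case fluctuations are exactly of order $1$ and $1/K$. Under a degree cap, the same upper bounds hold up to a factor $\log^{9/2}N$, with the mean degree in place of $K$.

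We have not determined whether that factor can be removed, or whether the tails in Theorem 1 are Gaussian for nonlinear functions.
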